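# Theoretical analysis of the numerical rank in quasi-Toeplitz quadratic matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal nonnegative solution $G$ of $X=A_{-1}+A_0X+A_1X^2$ is studied, where the coefficients are semi-infinite and nonnegative, with substochastic sum. Each is a Toeplitz or block Toeplitz matrix of bandwidth and period $r$, modified in its first $r$ rows and by a rank-one restart term. Under a regularity condition on the Toeplitz parts alone, $G$ is shown to be within $\epsilon$, in the infinity norm, of a (block) Toeplitz matrix plus a matrix of rank $O(r\log^2(1/\epsilon))$. The bound is uniform in the drift, the boundary rows and the restarts, it holds in the critical case, and its order is optimal. For scalar symbols, regularity holds as soon as the underlying random walk has two linearly independent steps, and all banded symbols for which a bound $O(\log^2(1/\epsilon))$ can fail are determined. Related bounds are proved for regular banded equations without Toeplitz structure and, when boundary jumps are bounded and the walk is regular in both directions, for all iterates of the structure-preserving doubling algorithm.

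## 1 Introduction

The subject of this paper is the matrix equation
$$X=A_{-1}+A_0X+A_1X^2,\qquad A_k=T(a_k)+\Delta_k+\mathbf 1v_k^T,\tag{1.1}$$
where the $A_k$ are semi-infinite nonnegative matrices with substochastic sum. Here $T(a_k)$ is a banded Toeplitz or block Toeplitz matrix, $\Delta_k$ has finitely many nonzero rows, and $v_k\in\ell^1$ is nonnegative. The minimal nonnegative solution $G$ is the first passage matrix of a random walk in the quarter plane with restarts [5, 6]. The choice $A_{-1}=M/2$, $A_0=0$, $A_1=I/2$ gives $(I-G)^2=I-M$, so square roots of quasi-Toeplitz $M$-matrices are a special case.

Wang, Kim and Meng [18] treat square roots for which $G=T(g)+\mathbf 1x^T$. Once the symbol $g$ is known, one vector remains to be found, and it solves an equation of the form $Ax-\|x\|_1x=b$. In general the correction $G-T(g)$ has infinite rank, and one has to ask how many vectors are needed to represent it within a tolerance $\epsilon$. Quasi-Toeplitz arithmetic [3, 9] stores corrections in low-rank form and relies on this number being small. Experiments support this even near the critical case: a nearly null recurrent example in [4] has a correction of size about $1400$ and rank $23$.

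The known results do not explain this behaviour. Conditions for $G$ to be quasi-Toeplitz, possibly with a term $\mathbf 1x^T$, are given in [5, 6], but compactness of the correction does not bound its rank. For finite banded coefficients, Bini, Massei and Robol [7] bound off-diagonal singular values in terms of the width of an annulus free of eigenvalues. That estimate degenerates as the annulus shrinks. Their sharper estimate [8] still assumes such an annulus, and it involves the spectra and the eigenvector condition numbers of the unknown solutions. Kressner, Kürschner and Massei [14] relate low-rank updates of the quadratic equation to a Sylvester equation, again assuming a splitting of the eigenvalues. Robol [17] treats linear quasi-Toeplitz equations with separated spectra.

We prove a bound that needs no spectral information. Roughly, we call the walk defined by the Toeplitz parts *regular* if it can reach the same phase at two different levels, and its drift in the level direction is constant or nonpositive (Definition 2.1). For a regular walk with bandwidth, period and number of boundary rows $r$, Theorem 2.9 shows that $G-T(g)$ is within $\epsilon$ of a matrix of rank at most
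$$C\,r\log^2(1/\epsilon).\tag{1.2}$$
Here $C$ depends only on the regularity constant. For instance, a single $C$ serves all nearest-neighbour walks that have two linearly independent steps of probability at least $1/10$. This covers every drift, boundary behaviour and restart distribution, whether the walk is positive recurrent, null recurrent or transient. The order of (1.2) is optimal in both $r$ and $\epsilon$. For scalar banded symbols, we show that the only exceptions to a bound $O(\log^2(1/\epsilon))$ are certain walks confined to a line of negative slope.

Two observations drive the proof. First, although no fixed annulus is free of spectrum near criticality, the inverse of the associated matrix Laurent polynomial extends to sectors of fixed angle on *one* side of the unit circle. The sign of the drift selects the side. Second, one side is enough. A path that visits the boundary can be cut either at its first visit or at its last, and the two decompositions use opposite sides.

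The passage from a sectorial resolvent bound to low rank by contour quadrature is a known technique [12, 13]. For the relation between rational approximation and singular values, see [2]. In the special case of square roots, the sectorial behaviour is known from work of Dungey [11], and the order $\log^2(1/\epsilon)$ is that of Newman's rational approximation [16]. The solution of (1.1), however, is generally not a function of a single matrix.

The remainder of this section fixes notation. Section 2 proves the rank bounds, and Section 3 treats the iterates of the doubling algorithm. Section 4 gives examples showing that (1.2) is optimal and that neither part of the regularity condition can be dropped.

### 1.1 Preliminary Concepts

Matrices are indexed by countable sets, and $\|X\|=\sup_i\sum_j|x_{ij}|$. For $0<\epsilon\le 1/2$, set
$$\operatorname{rank}_\epsilon X=\min\{\operatorname{rank}Y:\ \|X-Y\|\le\epsilon\}.$$
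We allow complex $Y$. For real $X$, taking the real part of $Y$ at most doubles its rank. Passing to a submatrix does not increase $\operatorname{rank}_\epsilon$.

A *triple* $A=(A_{-1},A_0,A_1)$ on a countable set $S$ consists of nonnegative $S\times S$ matrices with substochastic sum. We write $A(w)=w^{-1}A_{-1}+A_0+wA_1$. Inequalities between triples are entrywise.

A triple defines a Markov chain $(L_t,J_t)$ on $\mathbb Z\times S$, which moves from $(m,i)$ to $(m+k,j)$ with probability $(A_k)_{ij}$ and is killed with the remaining probability. We call $L_t$ the *level* and $J_t$ the *phase*. Let $\tau$ be the first time at level $0$. The minimal nonnegative solution $G_A$ of $X=A_{-1}+A_0X+A_1X^2$ has the standard interpretation [5, 15]
$$(G_A^m)_{ij}=\mathbb P_{(m,i)}(\tau<\infty,\ J_\tau=j),\qquad m\ge0.$$
For $n\geq1$, let $(N_{n,m})_{ij}$ be the expected number of visits to $(m,j)$ before $\tau$, starting from $(n,i)$. Thus $N_{n,m}=0$ for $m\le0$.

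The *reflected* triple is $A^\vee=(A_1,A_0,A_{-1})$. For $0<\gamma\le1/2$, the *discounted* triple is $A^\gamma=(1-\gamma)A$. The following identities are classical for finite matrices; compare [10, Theorem 3.20].

**Lemma 1.1.** *Write $H(w)=(I-A^\gamma(w))^{-1}=\sum_{m\in\mathbb Z}H_mw^m$ for $|w|=1$. Let $G$ and $N_{n,m}$ refer to $A^\gamma$, and let $\widehat G$ be the minimal solution for $(A^\gamma)^\vee$. Then $\|H_0^{-1}\|\le2$, and*
$$H_{-m}=G^mH_0,\quad H_m=\widehat G^mH_0\quad(m\ge0),\qquad N_{n,m}=H_{m-n}-G^nH_m\quad(m\in\mathbb Z).$$

*Proof.* By the Neumann series, $H_m$ counts the expected visits to level $m$ starting from level $0$. Hence $H_0=(I-U)^{-1}$, where $U$ is the matrix of first return to level $0$ and $\|U\|\le1-\gamma$. The first two identities follow from the strong Markov property at the first visit to level $-m$ or $m$. For the third, subtract from all visits those made from time $\tau$ on. ∎

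## 2 Theoretical analysis

We first state the assumptions. We then estimate occupation times and approximate the coefficients $H_m$, and finally bound the rank. Throughout, $K\ge2$ is an integer, and $C,c$ are positive constants that depend only on $K$ and may change from line to line.

### 2.1 Construction of the problem

Given a triple $B$ and a function $\phi:S\to[0,K]$, define the *drifts*
$$\delta_i=\sum_{k,j}(B_k)_{ij}\,(k+\phi_j-\phi_i).\tag{2.1}$$
These are the mean increments of $L_t+\phi_{J_t}$, with killing counted as no movement. For $\phi=0$ they are the entries of $(B_1-B_{-1})\mathbf 1$. The function $\phi$ allows block symbols to be included.

**Definition 2.1.** A triple is *$K$-elliptic at the phase $i$* if there are two paths from $(0,i)$ that end in the same phase at different levels, each having at most $K$ steps, all of probability at least $1/K$. The empty path is allowed.

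A triple is *$K$-regular* if it is $K$-elliptic at every phase and, for some $\phi:S\to[0,K]$, the drifts (2.1) are all nonpositive or all equal.

We now make the structure in (1.1) precise. The *bulk* is a triple $B$ on $\mathbb Z$ such that
$$(B_k)_{i+r,j+r}=(B_k)_{ij},\qquad (B_k)_{ij}=0\quad\text{for }|i-j|>r.\tag{2.2}$$
The coefficients of (1.1) form a triple $A$ on $\mathbb Z^+=\{1,2,\dots\}$ with
$$(A_k)_{ij}=(B_k)_{ij}+(v_k)_j\quad\text{for }i>r,\ j\ge1,\qquad v_k\ge0.\tag{2.3}$$
The first $r$ rows are arbitrary. These rows and the vectors $v_k$ may have infinite support.

By translation invariance, $G_B$ is a bi-infinite block Toeplitz matrix. We denote its section with positive indices by $T(g)$. In the *scalar case*, $(B_k)_{ij}=a_{k,j-i}$ for Laurent polynomials $a_k(z)=\sum_d a_{k,d}z^d$. Then $g$ is the minimal solution with nonnegative coefficients of $g=a_{-1}+a_0g+a_1g^2$. We call $(k,d)$ a *step* if $a_{k,d}>0$.

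**Remark 2.2.** In the scalar case the drifts are all equal for $\phi=0$. A step $(\pm1,0)$, compared with the empty path, gives ellipticity.

More generally, suppose that two linearly independent steps $(k,d)$ and $(k',d')$ have probability at least $p$. If $dd'=0$, one of them is $(\pm1,0)$. If $dd'>0$, compare $|d'|$ copies of the first step with $|d|$ copies of the second. If $dd'<0$, compare the concatenation of these two paths with the empty path. Hence $B$ is $K$-regular whenever $K\ge\max\{2,|d|+|d'|,1/p\}$.

In the block case, the drifts can be made equal whenever the motion of the phase modulo $r$ is irreducible. Let $\Theta$ be its transition matrix, with the killing probabilities added on the diagonal. The Poisson equation $(I-\Theta)\phi=(B_1-B_{-1})\mathbf 1-\eta\mathbf 1$ has a solution for a suitable scalar $\eta$, and then $\delta_i=\eta$ for all $i$.

### 2.2 Occupation times

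Put $h=(2K)!$ and
$$\omega=\omega(\theta)=\operatorname{dist}\big(\theta,\tfrac{2\pi}{h}\mathbb Z\big)<\tfrac12 .$$
For integers $1\le b\le2K$ we have $\operatorname{dist}(b\theta,2\pi\mathbb Z)\ge\omega$. Also $|1-e^{ih\theta}|\le h\omega$.

For a triple $A$, set $\bar A(w)=(I+A(w))/2$. Then
$$I-A^\gamma(w)=(2-\gamma)\big(I-\lambda\bar A(w)\big),\qquad \lambda=\frac{2-2\gamma}{2-\gamma}\le1-\frac\gamma2.\tag{2.4}$$
Ellipticity enters through the following estimate.

**Lemma 2.3.** *Let $B$ be $K$-elliptic at $i$, and let $j$ be the final phase of the two paths. For every triple $D\le B$, every $0\le s\le1$ and every real $\theta$,*
$$\big|\big(\bar D(e^{s+i\theta})^K\big)_{ij}\big|\le\big(\bar B(e^s)^K\big)_{ij}-c\,\omega^2 .$$

*Proof.* Let $f(w)=(\bar B(w)^K)_{ij}$ and $f_1(w)=(\bar D(w)^K)_{ij}$. These Laurent polynomials have exponents in $[-K,K]$, and $0\le f_1\le f$ coefficientwise. Pad the two paths with idle steps. This shows that two coefficients of $f$, with exponents $m\ne m'$, are at least $\kappa=(2K)^{-K}$.

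If one of the corresponding coefficients of $f_1$ is below $\kappa/2$, then $|f_1(e^{s+i\theta})|\le f(e^s)-\kappa e^{-K}/2$. Otherwise, separate the term $\frac\kappa2e^{-K}(e^{im\theta}+e^{im'\theta})$ before applying the triangle inequality. We obtain
$$|f_1(e^{s+i\theta})|\le f(e^s)-\tfrac\kappa2e^{-K}\big(2-|1+e^{i(m-m')\theta}|\big)\le f(e^s)-c\,\omega^2 .\qquad∎$$

The next lemma makes no assumption on the drift or on the non-elliptic phases. It is what permits arbitrary boundary rows.

**Lemma 2.4.** *Let $\Pi$ be the diagonal projection onto a set of phases at which the triple $A$ is $K$-elliptic. Then*
$$\|N_{n,m}\Pi\|\le Cm^2,\qquad n,m\ge1 .$$

*Proof.* By monotone convergence, it suffices to prove the bound for $A^\gamma$, uniformly in $\gamma$. We use the notation of Lemma 1.1.

Let $w=e^{i\theta}$, $\|f\|_\infty\le1$ and $y=H(w)\Pi f$. By (2.4),
$$y=\lambda\bar A(w)y+\Pi f/(2-\gamma).$$
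At a phase outside the given set, $|y_i|\le\lambda\|y\|_\infty$. At a phase in the set, iterate the equation $K$ times and apply Lemma 2.3 with $B=D=A$ and $s=0$. This gives $|y_i|\le(1-c\omega^2)\|y\|_\infty+K$. Since $\lambda<1$, it follows that $\omega^2\|H(w)\Pi\|\le C$.

The function $N(w)=\sum_{m\ge1}N_{n,m}w^m$ is analytic in the unit disc and continuous on its closure. On the unit circle it equals $(w^nI-G^n)H(w)$, by Lemma 1.1. Therefore
$$\|(1-w^h)^2N(w)\Pi\|\le C$$
on the circle, and by the maximum principle also in the disc.

Take $w=1-1/(2m)$. Then $w^m\ge1/2$ and $1-w^h\ge1/(2m)$. The coefficients of $N(w)\Pi$ are nonnegative, so $\|N_{n,m}\Pi\|\le2\|N(w)\Pi\|\le Cm^2$. ∎

**Lemma 2.5.** *Let $B$ be $K$-elliptic at every phase, with drifts $\delta_i\le1/t_0$ for an integer $t_0\ge1$. Starting from level $1$, the probability that the chain is alive at time $t_0$ and has not reached level $0$ is at most $Ct_0^{-1/4}$.*

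*Proof.* Let $\ell=\lceil t_0^{1/4}\rceil$. Freeze $L_t+\phi_{J_t}$ when the chain is killed or reaches level $0$ or $\ell$. The frozen process is nonnegative, and its mean at time $t_0$ is at most $K+2$. Hence the probability of reaching level $\ell$ by time $t_0$, and before $\tau$, is at most $(K+2)/\ell$.

Any other surviving path makes at least $t_0$ visits to the levels $1,\dots,\ell$ before $\tau$. By Lemma 2.4 and Markov's inequality, this has probability at most $C\ell^3/t_0$. ∎

### 2.3 Related rational functions

We now continue $H(w)$ outside the unit circle. The region of continuation has width of order $\gamma$ at the $h$-th roots of unity and opens at a fixed angle from each of them.

**Lemma 2.6.** *There is $\alpha\in(0,1]$, depending only on $K$, with the following property. Let $0<\gamma\le1/2$, let $B$ be $K$-elliptic at every phase with drifts $\delta_i\le\gamma$, and let $D\le B$ be a triple. Then $H(e^\zeta)=(I-D^\gamma(e^\zeta))^{-1}$ exists and has norm at most $C/\gamma$ for all $\zeta$ in*
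$$\Omega=\{s+i\theta:\ 0\le s\le\alpha(\gamma+\omega(\theta))\}.$$

*Proof.* Put $u_i=e^{s\phi_i}$ and $\|X\|_u=\sup_i\sum_j|x_{ij}|u_j/u_i$. This norm is submultiplicative and differs from $\|X\|$ by a factor of at most $e^K$. Taylor's formula gives
$$\frac{(B(e^s)u)_i}{u_i}=\sum_{k,j}(B_k)_{ij}e^{s(k+\phi_j-\phi_i)}\le1+s\delta_i+Cs^2,\qquad |s|\le1.\tag{2.5}$$
For $0\le s\le 1$ it follows that $\bar B(e^s)^Ku\le\big(1+C(\gamma s+s^2)\big)u$. Applying Lemma 2.3 in each row, we find
$$\|\bar D(e^\zeta)^K\|_u\le1+C(\gamma s+s^2)-c\,\omega^2 .$$
On $\Omega$ we have $\gamma s+s^2\le\alpha\gamma+2\alpha^2(\gamma^2+\omega^2)$. For small $\alpha$, the right-hand side is therefore at most $1+\gamma/4$.

Consequently $X=\lambda\bar D(e^\zeta)$ satisfies $\|X^K\|_u\le1-\gamma/4$ and $\|X\|_u\le C$. The result follows from (2.4) and the identity $(I-X)^{-1}=(I+X+\dots+X^{K-1})(I-X^K)^{-1}$. ∎

**Lemma 2.7.** *For $0<\gamma\le1/2$ there are $q\le C\log^2(1/\gamma)$ nodes $w_\mu$ and scalars $c_{m\mu}$, depending only on $K$ and $\gamma$, with $\sum_{m\ge0}(m+1)^2|c_{m\mu}|<\infty$, such that the following holds. Let $B$ be $K$-elliptic at every phase, and let $D\le B$ be a triple.*

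i) *If all the drifts of $B$ are at most $\gamma$, the Laurent coefficients of $H(w)=(I-D^\gamma(w))^{-1}$ satisfy*
$$\sum_{m\ge0}(m+1)^2\|H_m-\widetilde H_m\|\le\gamma,\qquad \widetilde H_m=\sum_{\mu=1}^qc_{m\mu}H(w_\mu).$$

ii) *If all the drifts of $B$ are nonnegative, there are bounded matrices $Y_1,\dots,Y_q$ with*
$$\sum_{m\ge0}(m+1)^2\Big\|G_{D^\gamma}^m-\sum_{\mu=1}^qc_{m\mu}Y_\mu\Big\|\le2\gamma .$$

*Proof.* i) Put $\psi=\gamma+\omega$ and $\zeta(\theta)=\alpha\psi(\theta)/2+i\theta$ for $0\le\theta\le2\pi$. By Lemma 2.6, periodicity and Cauchy's theorem,
$$H_m=\frac1{2\pi i}\int H(e^\zeta)e^{-m\zeta}\,d\zeta\tag{2.6}$$
along this curve.

Let $\rho(\theta)=\alpha\psi(\theta)/8$. Since $\psi$ is $1$-Lipschitz, the disc of radius $2\rho(\theta)$ about $\zeta(\theta)$ lies in $\Omega$. Cut the curve at the parameters $\theta_0=0$ and $\theta_{n+1}=\min\{2\pi,\theta_n+\rho(\theta_n)/2\}$. The $n$-th arc lies within distance $\rho(\theta_n)$ of $\zeta(\theta_n)$. The number of arcs is at most
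$$1+C\int_0^{2\pi}\frac{d\theta}{\gamma+\omega(\theta)}\le C\log(1/\gamma).$$

On the $n$-th arc use the variable $x=(\zeta-\zeta(\theta_n))/\rho(\theta_n)$. The coefficient of $x^j$ in $H(e^\zeta)$ has norm at most $C\gamma^{-1}2^{-j}$. Interpolation at the $p$-th roots of unity replaces $x^j$ by $x^{j\bmod p}$, so its error on $|x|\le1$ is at most $C\gamma^{-1}2^{-p}$.

Substitute these interpolants into (2.6). This defines $\widetilde H_m$, with $p$ nodes per arc. On the curve $|e^{-m\zeta}|\le e^{-\alpha\gamma m/2}$. Hence the $c_{m\mu}$ decay exponentially in $m$, and
$$\sum_{m\ge0}(m+1)^2\|H_m-\widetilde H_m\|\le C\gamma^{-4}2^{-p}.$$
A value $p\le C\log(1/\gamma)$ makes this at most $\gamma$.

ii) With $K-\phi$ in place of $\phi$, the drifts of $B^\vee$ are $-\delta_i\le0$. Apply i) to $D^\vee\le B^\vee$. For the corresponding function $H$, Lemma 1.1 gives $G_{D^\gamma}^m=H_mH_0^{-1}$. Take $Y_\mu=H(w_\mu)H_0^{-1}$. ∎

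### 2.4 Numerical rank of the correction

We are now in a position to show that a low-rank change of the coefficients changes the solution by a matrix of low numerical rank. No Toeplitz or band structure is needed for this.

**Theorem 2.8** (Low-rank updates). *Let $B$ be $K$-regular and let $D\le B$ be a triple. Let $A=D+W$ be a triple, where $W_k\ge0$ and $\operatorname{rank}W_k\le r$. If the drift of $B$ is positive, assume also that $A$ is $K$-elliptic at every phase where $D(1)$ has a nonzero row. Then*
$$\operatorname{rank}_\epsilon(G_A-G_D)\le Cr\log^2(1/\epsilon).$$

*Proof.* It suffices to achieve an error $C\epsilon$, since $\epsilon$ can then be rescaled. Put $t_0=\lceil\epsilon^{-4}\rceil$ and $\gamma=\epsilon/t_0$.

In the chain of $A$, regard each transition as *ordinary*, with probability given by $D$, or *marked*, with probability given by $W$. Then $G_A-G_D$ is the contribution of the paths to level $0$ that contain a marked transition. By regularity, one of the following two cases occurs.

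*Case 1: $\delta_i\le\gamma$ for all $i$.* Cutting at the first marked transition gives
$$G_A-G_D=\sum_{m\ge1}N_{1,m}V_m,\qquad V_m=\sum_{k=-1}^1W_kG_A^{m+k},\tag{2.7}$$
where $N_{1,m}$ refers to $D$. We have $\|V_m\|\le1$. The columns of all the $V_m$ lie in the sum $\mathcal U$ of the column spaces of the $W_k$, and $\dim\mathcal U\le3r$.

Replace $N_{1,m}$ in (2.7) by its counterpart for $D^\gamma$. A path with $t$ ordinary transitions before its first marked one is then weighted by $(1-\gamma)^t$. Paths with $t\le t_0$ lose total mass at most $\gamma t_0=\epsilon$. The other paths have total mass at most $C\epsilon$, by Lemma 2.5 and $D\le B$. By Lemma 1.1, the resulting sum is $\sum_{m\ge1}(H_{m-1}-G_{D^\gamma}H_m)V_m$.

By Lemma 2.7 i), this sum is within $2\gamma$ of
$$\sum_{m\ge1}\big(\widetilde H_{m-1}-G_{D^\gamma}\widetilde H_m\big)V_m .$$
The columns of this matrix lie in the sum of the spaces $H(w_\mu)\,\mathcal U$ and $G_{D^\gamma}H(w_\mu)\,\mathcal U$. Its rank is at most $6rq\le Cr\log^2(1/\epsilon)$.

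*Case 2: $\delta_i=\eta>\gamma$ for all $i$.* Let $\Pi$ project onto the phases where $D(1)$ has a nonzero row, so that $G_D=\Pi G_D$. Cutting at the last marked transition gives
$$G_A-G_D=Z_0+\sum_{m\ge1}Z_m\Pi\,G_D^m .\tag{2.8}$$
Here $(Z_m)_{ij}$ is the expected number of marked transitions into $(m,j)$ up to time $\tau$, starting from $(1,i)$. In other words, $Z_m=\sum_kN_{1,m-k}W_k$, where $N$ now refers to $A$ and $\infty\cdot0=0$.

We have $\|Z_0\|\le1$ and $Z_m\le N_{1,m}$ for $m\geq1$. Lemma 2.4 therefore yields
$$\|Z_m\Pi\|\le Cm^2,\qquad m\ge1.\tag{2.9}$$
Each row of $Z_m\Pi$ is a convergent nonnegative combination of rows of the $W_k\Pi$. So all these rows lie in one space of dimension at most $3r$. In the same way, $\operatorname{rank}Z_0\le r$.

Next we compare the powers of $G_D$ with their discounted versions. Choose $s=c\gamma$ small enough that $1-s\eta+Cs^2\le\sigma:=1-\gamma s/2$. By (2.5), with $-s$ in place of $s$, the chain of $D$ started at level $m$ satisfies
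$$\mathbb P(\tau=t)\le e^{sK}\,\mathbb E\big[e^{-s(L_t+\phi_{J_t})};\ \text{alive at }t\big]\le e^{sK}e^{-sm}\sigma^t .$$
Put $\gamma'=\gamma^8$. Since $1-(1-\gamma')^t\le\gamma't$,
$$\sum_{m\ge1}m^2\|G_D^m-G_{D^{\gamma'}}^m\|\le C\gamma'\sum_{m\ge1}m^2e^{-sm}\sum_{t\ge1}t\sigma^t\le C\gamma^{8-3-4}=C\gamma .$$
Combine this with (2.9) and with Lemma 2.7 ii) for the discount $\gamma'$. It follows that (2.8) is within $C\gamma$ of
$$Z_0+\sum_{\mu=1}^q\Big(\sum_{m\ge1}c_{m\mu}Z_m\Pi\Big)Y_\mu .$$
Each inner series converges and has rank at most $3r$. The total rank is at most $r+3rq\le Cr\log^2(1/\epsilon)$. ∎

The main result follows by applying Theorem 2.8 twice.

**Theorem 2.9** (Uniform rank bound). *Let $A$ and $B$ satisfy (2.2) and (2.3), and let $B$ be $K$-regular. Then*
$$\operatorname{rank}_\epsilon\big(G_A-T(g)\big)\le Cr\log^2(1/\epsilon),\qquad 0<\epsilon\le\tfrac12,$$
*where $C$ depends only on $K$.*

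*Proof.* Extend $A$ by zeros to the phase set $\mathbb Z$, and put $r'=(K+1)r$. Obtain $D$ from $B$ by setting all rows $i\le r'$ to zero. Obtain $D'$ from $B$ by setting only the rows $1\le i\le r'$ to zero.

The matrices $A_k-D_k$ are nonnegative and have rank at most $r'+1$. A bulk path of at most $K$ steps from a phase $i>r'$ stays in phases larger than $r$, so $A$ is $K$-elliptic at $i$. Hence Theorem 2.8 applies to $G_A-G_D$. It also applies to $G_B-G_{D'}$, because $B_k-D'_k\ge0$ has rank at most $r'$ and $B$ is elliptic everywhere.

A bulk path cannot jump over the phases $1,\dots,r'$. Therefore $G_D$ and $G_{D'}$ have the same rows with positive index, and $G_A-T(g)$ is a submatrix of
$$(G_A-G_D)-(G_B-G_{D'}).$$
Approximate each of the two terms within $\epsilon/2$. ∎

For scalar symbols, the walks not covered by Theorem 2.9 can be analysed completely.

**Theorem 2.10.** *Fix Laurent polynomials $a_{-1},a_0,a_1$ with nonnegative coefficients and total mass $\sigma=\sum_ka_k(1)\le1$. The following are equivalent.*

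i) *For every $r$ and $A$ satisfying (2.2) and (2.3), $\operatorname{rank}_\epsilon(G_A-T(g))=O(\log^2(1/\epsilon))$ as $\epsilon\to0$, with a constant that may depend on the symbols and on $r$.*

ii) *The symbols are not of the form*
$$a_1=pz^{-d},\quad a_{-1}=p'z^d,\quad a_0=1-p-p',\qquad d\ge1,\quad p\ge p'>0 .\tag{2.10}$$

*Proof.* Example 4.2 shows that i) fails for (2.10). Assume ii).

If $\sigma<1$, use the decomposition in the preceding proof with $r'=r$. In (2.7) we have $\|N_{1,m}\|\le\sigma^{m-1}/(1-\sigma)$, and each term has rank at most $3(r+1)$. Truncating the series gives rank $O(\log(1/\epsilon))$.

Let $\sigma=1$, so that $v_k=0$. If two steps are linearly independent, apply Remark 2.2 and Theorem 2.9. If $a_{-1}=0$, then $g=0$ and $G_A=N_{1,1}A_{-1}$ has rank at most $r$.

In the remaining case all steps are multiples of one step $(-1,d)$. Then $a_{-1}=p'z^d$ with $p'>0$, $a_1=pz^{-d}$, and $a_0$ is constant. The $\ell^1$ norm of row $i$ of the correction is at most twice the probability of visiting a phase $\le r$ before $\tau$. If $d\le0$, this probability is zero for $i>r$. If $d\ge1$, then $p<p'$ by ii), and for $i>r$ the probability is at most $(p/p')^{(i-r)/d}$. Keeping $O(\log(1/\epsilon))$ rows is enough. ∎

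### 2.5 Square roots and banded equations

**Corollary 2.11.** *Let $M=T(a)+\Delta+\mathbf 1v^T\ge0$ with $\|M\|\le1$. Suppose that $a$ has nonnegative coefficients and exponents in $[-r,r]$, that $v\ge0$, and that $\Delta$ vanishes outside its first $r$ rows. Let $G$ be the minimal nonnegative solution of $2X=M+X^2$. Then $(I-G)^2=I-M$ and*
$$\operatorname{rank}_\epsilon\big(G-T(1-\sqrt{1-a}\,)\big)\le C_0\,r\log^2(1/\epsilon)$$
*with an absolute constant $C_0$, also when $I-M$ is singular.*

*Proof.* The bulk of the triple $(M/2,0,I/2)$ has the step $(1,0)$ with probability $1/2$, so it is $2$-regular. ∎

Suppose that $\Delta=0$ and $T(a)$ is upper triangular. Then $\mathbf 1$ is an eigenvector of each matrix of $D=(T(a)/2,0,I/2)$, and all the columns in (2.7) are multiples of $\mathbf 1$. Hence $G=T(g)+\mathbf 1x^T$, and substitution gives
$$\big((2-g(1))I-T(g)\big)^Tx-\|x\|_1x=v .$$
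This is the vector equation of [18]. It is the case in which the subspace constructed in Theorem 2.8 has dimension one.

The next result concerns the banded equations studied in [7, 8, 14].

**Corollary 2.12.** *Let $B$ be a $K$-regular triple on a finite or infinite interval of $\mathbb Z$, with $(B_k)_{ij}=0$ for $|i-j|>r$. Every off-diagonal block $X$ of $G_B$, with indices $i\le n<j$ or $j\le n<i$, satisfies $\operatorname{rank}_\epsilon X\le Cr\log^2(1/\epsilon)$.*

*Proof.* For the block $i\le n<j$, obtain $D$ by setting the rows $n-r<i\le n$ of $B$ to zero. The same block of $G_D$ vanishes, so $X$ is a submatrix of $G_B-G_D$. Apply Theorem 2.8 with $A=B$. The other block is treated symmetrically. ∎

In particular, the bound holds in every dimension if $B_1\mathbf 1\le B_{-1}\mathbf 1$ and the diagonal entries of $B_{-1}$ are at least $1/K$.

## 3 Doubling algorithm

In a computation the intermediate matrices have to be stored as well. The structure-preserving doubling algorithm (SDA) for (1.1) starts from
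$$E_0=P_0=(I-A_0)^{-1}A_{-1},\qquad F_0=Q_0=(I-A_0)^{-1}A_1$$
and, in the notation of [18], sets
$$\begin{aligned}E_{\nu+1}&=E_\nu(I-Q_\nu P_\nu)^{-1}E_\nu, & P_{\nu+1}&=P_\nu+F_\nu(I-P_\nu Q_\nu)^{-1}P_\nu E_\nu,\\ F_{\nu+1}&=F_\nu(I-P_\nu Q_\nu)^{-1}F_\nu, & Q_{\nu+1}&=Q_\nu+E_\nu(I-Q_\nu P_\nu)^{-1}Q_\nu F_\nu.\end{aligned}\tag{3.1}$$
We read the inverses as Neumann series of nonnegative matrices.

For $1\le m_0\le\ell$ and $e\in\{0,\ell+1\}$, define the *exit matrix* $X_A$ as follows. Its $(i,j)$ entry is the probability that the chain started at $(m_0,i)$ first leaves the strip of levels $1,\dots,\ell$ at the state $(e,j)$.

With $\ell=2^\nu$, the iterates $P_\nu,F_\nu,E_\nu,Q_\nu$ are the exit matrices for
$$(m_0,e)=(1,0),\quad(1,\ell+1),\quad(\ell,0),\quad(\ell,\ell+1),$$
respectively. This is clear for $\nu=0$, and (3.1) sums over the crossings between the two halves of a strip of twice the height. For probabilistic interpretations of doubling, see [1].

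To bound the rank of an exit matrix we exchange the two coordinates. Write the phase as $i=(n-1)r+b$ with $1\le b\le r$, and call $n$ its *block*. A bulk transition changes $n$ by at most one. The bulk chain is therefore also the chain of a triple $B^\sharp$, with level $n$ and phase $(m,b)$.

In the scalar case, suppose that two linearly independent steps have probability at least $p$. Then both $B$ and $B^\sharp$ are $K$-regular for $K\ge\max\{2r,1/p\}$. For $B^\sharp$, take $\phi_{(m,b)}=b/r$, exchange the coordinates in Remark 2.2, and repeat each of the two resulting paths $r$ times.

**Theorem 3.1.** *Let $A$ and $B$ satisfy (2.2) and (2.3), and let both $B$ and $B^\sharp$ be $K$-regular. Suppose that the first $r$ rows of the $A_k$ and the vectors $v_k$ are supported in the first $2r$ phases. Let $T(x)$ be the section of $X_B$ with positive indices. Then*
$$\operatorname{rank}_\epsilon\big(X_A-T(x)\big)\le Cr\log^2(\ell/\epsilon).$$
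*In particular, each of $E_\nu,F_\nu,P_\nu,Q_\nu$ is within $\epsilon$ of a block Toeplitz matrix plus a matrix of rank at most $Cr(\nu+\log(1/\epsilon))^2$.*

*Proof.* Again an error $C\epsilon$ suffices. Put $\gamma=\epsilon\ell^{-6}$. Obtain $D\le B^\sharp$ by deleting all transitions that start or end outside the strip. By Lemma 2.4 applied to $B$, the mean time that the bulk chain spends in the strip before leaving it is at most $C\ell^3$. Hence discounting a bulk path stopped no later than this exit loses mass at most $C\gamma\ell^3$.

*Case 1: the drift of $B^\sharp$ is positive.* Let $U$ be the matrix whose row $nr+b$, for $n\ge0$, is the row $(m_0,b)$ of $G_D^n$. This row is the distribution of the first entrance into block $1$, before any restart and before leaving the strip. By the discounting estimate and Lemma 2.7 ii), $U$ is within $C\gamma\ell^3$ of a matrix whose rows are combinations of the rows $(m_0,b)$ of the $Y_\mu$. That matrix has rank at most $rq$.

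Consider an auxiliary process that uses bulk transitions and the restart vectors $v_k$ at all phases in $\mathbb Z$ until its first restart, and follows $A$ afterwards. Its exit matrix is $X_B+R$, where $R$ accounts for the paths with a restart. Row $i$ of $R$ depends only on $i$ modulo $r$, so $\operatorname{rank}R\le r$.

The auxiliary process and the chain of $A$ can be coupled so that they agree unless they enter block $1$ before a restart. On positive indices we therefore have
$$X_A-T(x)=R+UZ,\qquad\|Z\|\le2,$$
where the rows of $Z$ are differences of exit distributions from block $1$. This proves the bound in Case 1.

*Case 2: the drifts of $B^\sharp$ are nonpositive.* Put $n_0=K+2$. Both $A$ and $B$ are $K$-elliptic at the phases of block $n_0$. We keep the first $(n_0+1)r$ columns exactly, at a cost $Cr$ in rank.

A path contributing to any later column of $X_A$ or $X_B$ ends with a bulk transition from a block beyond $n_0$. Paths that always stay beyond block $n_0$ contain no restart, and they contribute equally to $X_A$ and $X_B$. Every other path has a last transition from block $n_0$ to block $n_0+1$, after which it uses only bulk transitions. For each of the two chains, the contribution of these paths is a product $Z\mathcal NV$ of the following matrices.

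- $Z$ counts the expected transitions from block $n_0$ into the states of block $n_0+1$ before the exit. By Lemma 2.4, $\|Z\|\le C\ell^3$.
- $\mathcal N$ has columns indexed by $(n,b)$, $n\ge1$. Column $(n,b)$ is the column $(m_e,b)$ of the matrix $N_{1,n}$ of $D$, where $m_e\in\{1,\ell\}$ is the level adjacent to $e$.
- $V$ describes the final transition, and $\|V\|\le1$.

Replacing $D$ by $D^\gamma$ changes $\mathcal NV$ by at most $C\gamma\ell^3$. Next replace $N_{1,n}=H_{n-1}-G_{D^\gamma}H_n$ by $\widetilde H_{n-1}-G_{D^\gamma}\widetilde H_n$. By Lemma 2.7 i), this changes $\mathcal N$ by at most $2\gamma$.

All the columns of the new $\mathcal N$ are combinations of the columns $(m_e,b)$ of $H(w_\mu)$ and $G_{D^\gamma}H(w_\mu)$. Thus $Z\mathcal NV$ is within $C\gamma\ell^6=C\epsilon$ of a matrix of rank at most $2rq$. ∎

## 4 Examples

The examples in this section are analysed exactly. We use the following fact: if $X$ has an invertible $n\times n$ submatrix $X'$ with $\epsilon\|(X')^{-1}\|<1$, then $\operatorname{rank}_\epsilon X\ge n$.

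**Example 4.1** (The order $r\log^2(1/\epsilon)$ is optimal). In Corollary 2.11 take $M=T(a)$ with $a=(z+z^{-1})/2$. The reflection principle gives $(M^n)_{ij}=(a^n)_{j-i}-(a^n)_{i+j}$. Summing the binomial series, we get $G_{ij}=g_{j-i}-g_{i+j}$, where $g(e^{i\theta})=1-\sqrt2\,|\sin(\theta/2)|$. Hence
$$(T(g)-G)_{ij}=\frac{2\sqrt2}{\pi}\,\frac1{4(i+j)^2-1}=\frac{2\sqrt2}{\pi}\sum_{t\ge1}\frac{4^{-t}}{(i+j)^{2t}} .\tag{4.1}$$

For an integer $\ell\ge1$ set $n=\ell^2$, $x_1=\ell$ and $x_{j+1}=\lceil e^{1/\ell}x_j\rceil$. Then $e^{1/\ell}\le x_{j+1}/x_j\le e^{2/\ell}$, so $x_n\le\ell e^{2\ell}$. The Cauchy matrix $\mathcal C=(1/(x_i+x_j))_{i,j\le n}$ is positive definite. Cauchy's determinant formula gives
$$(\mathcal C^{-1})_{ii}=2x_i\prod_{j\ne i}\Big(\frac{x_i+x_j}{x_i-x_j}\Big)^2\le2x_n\prod_{k\ge1}\coth^4\frac k{2\ell}\le2x_ne^{\pi^2\ell},$$
where we used $\int_0^\infty\log\coth t\,dt=\pi^2/8$. Thus $\lambda_{\min}(\mathcal C)\ge e^{-\pi^2\ell}/(2nx_n)$.

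Let $X'$ be the submatrix of (4.1) with indices $x_1,\dots,x_n$. By the Schur product theorem, all the entrywise powers of $\mathcal C$ are positive semidefinite. In the semidefinite order,
$$X'\succeq\frac{\sqrt2}{2\pi}\,\mathcal C\circ\mathcal C\succeq\frac{\sqrt2}{2\pi}\,\frac{\lambda_{\min}(\mathcal C)}{2x_n}\,I .$$
Therefore $\|(X')^{-1}\|\le\sqrt n/\lambda_{\min}(X')\le e^{C_1\ell}$ for an absolute constant $C_1$. It follows that $\operatorname{rank}_\epsilon(G-T(g))\ge\ell^2$ whenever $\epsilon<e^{-C_1\ell}$.

If $a(z)$ is replaced by $a(z^r)$, the correction becomes a direct sum of $r$ copies of the previous one, and the bulk is still $2$-regular. So there is an absolute $c_1>0$ such that, for all $r$ and all sufficiently small $\epsilon$,
$$\operatorname{rank}_\epsilon(G-T(g))\ge c_1\,r\log^2(1/\epsilon).$$

**Example 4.2** (Ellipticity cannot be dropped). Take the symbols (2.10). The quantity $J_t+dL_t$ is conserved, so a path from $(1,i)$ can reach level $0$ only in phase $i+d$. The gambler's ruin formula gives $g=(p'/p)z^d$.

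If $p=p'$, take $A_k=T(a_k)$. The chain is killed after $n=\lceil i/d\rceil$ net upward steps, so $G_{i,i+d}=n/(n+1)$. The correction is a weighted shift with weights $-1/(\lceil i/d\rceil+1)$. Its $\epsilon$-rank is at least $1/\epsilon-2$.

If $p>p'$, take the same matrices and add $p$ to the first $d$ diagonal entries of $A_0$. The chain now moves on a finite segment without killing, so $G=T(z^d)$. The correction is $(1-p'/p)T(z^d)$, and no matrix of finite rank is within $\epsilon<1-p'/p$ of it.

**Example 4.3** (The drift condition cannot be dropped from Corollary 2.12). Take the phases $-n,\dots,2n$. At each step the phase increases by one with probability $1/2$, and the chain is killed if it leaves the phase set. With the remaining probability $1/2$ the phase is unchanged, and the level moves up if the phase is negative and down otherwise. The coefficients have bandwidth $1$ and are $2$-elliptic everywhere, but the drift changes sign.

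Start at $(1,-i)$ with $1\le i\le n$, and ignore the killing for the moment. The level on arrival at phase $0$ is $1+\Sigma$, where $\Sigma$ is a sum of $i$ independent geometric variables of mean $1$ and variance $2$. The exit phase $J_\tau$ is a sum of $1+\Sigma$ further such variables. It has mean $i+1$ and variance $4i+2\le6i$. By Chebyshev's inequality,
$$\mathbb P\big(|J_\tau-i-1|\le5\sqrt i\,\big)>\tfrac34 .$$

For $i=121k^2$ with $1\le k\le\sqrt n/11$, these intervals are disjoint and lie in $[0,2n]$, so the killing does not affect their probabilities. In the block of $G$ with negative rows and nonnegative columns, keep these rows and sum the columns over each interval. The resulting square matrix has diagonal entries above $3/4$ and off-diagonal row sums below $1/4$. It stays strictly diagonally dominant under any perturbation of the block of norm at most $1/2$. Hence the block satisfies
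$$\operatorname{rank}_{1/2}\ge\lfloor\sqrt n/11\rfloor .$$
Band structure and ellipticity alone therefore do not give polylogarithmic off-diagonal rank.

## 5 Conclusions

For quasi-Toeplitz quadratic equations with a regular banded bulk, we proved that the correction of the minimal solution has $\epsilon$-rank $O(r\log^2(1/\epsilon))$, and that this order is attained. The constant depends only on the regularity constant of the bulk. It is unaffected by the boundary, the restarts and the distance from the critical case. For scalar banded symbols, (2.10) is the complete list of exceptions to a bound $O(\log^2(1/\epsilon))$.

We obtained the same bound for the off-diagonal blocks of solutions of regular banded equations. For walks that are regular in both directions and have bounded boundary jumps and restarts, the corrections of the SDA iterates at step $\nu$ have $\epsilon$-rank $O(r(\nu+\log(1/\epsilon))^2)$. These statements concern the exact matrices. We did not analyse the propagation of truncation errors through the iteration, and we did not optimize the dependence of the constants on $K$.
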